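# Optimal Sampling for Weighted Spectral Filters on Spheres: Quadrature Error Acts as Additional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted spectral filters fit noisy spherical data by combining a quadrature rule with a regularized inverse of the kernel matrix. Their known error rates are the same for very different point sets, so they do not say where to sample. We ask which $N$ points minimize the prediction error. For a Sobolev kernel of order $\gamma>d/2$ on $\mathbb S^d$, $d\ge2$, and noise variance $\sigma^2$, every point set has error at least $F(\sigma^2/N)$, where $F$ is explicit. We prove that the minimum over all point sets, weights and filters is
$$F\big(\sigma^2/N+(1+o(1))\,e_N^2\big),$$
where $e_N$ is the least worst-case error of an $N$-point equal-weight quadrature rule. This holds whenever $N^{-2\gamma/d}\ll\sigma^2/N\le1$. The two problems have the same asymptotic minimizers, up to moving $o(N)$ points and applying a near-isometry, and spherical designs attain both minima asymptotically. For $\gamma=(d+1)/2$, optimal sampling reduces to Fejes Tóth's problem of maximizing the sum of distances.

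**Keywords.** Spectral filter, optimal sampling, spherical design, quadrature, sphere

## 1. Introduction

In geophysics, meteorology and imaging, a function on the sphere must often be recovered from noisy values at sites that the user can choose. Kernel interpolation is unstable for such data. Liu, Wang, Wang and Lin [1] stabilize it with a weighted spectral filter (WSF): they scale the kernel matrix by quadrature weights and damp its small eigenvalues. They prove optimal approximation rates for this method.

Quadrature enters their analysis as a substitute for concentration inequalities. The resulting rates cannot distinguish one good point set from another. Their experiments nevertheless show a difference: with 1130 points, Tikhonov regularization has error $0.1056$ on a spherical design and $0.1067$ on random points. This suggests a question.

*Which point set is best for WSF? Is quadrature only a tool in the proof, or does its error determine the answer?*

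There are three difficulties. First, good point sets share the leading term of the prediction error, so the next term is needed with its exact constant. Second, a lower bound must cover sets with holes and clusters, for which operator perturbation arguments fail. Third, prediction is much less sensitive than quadrature to slow variations in the density of the points. A sampling set might exploit this freedom and outperform every good quadrature set.

We overcome the first two difficulties with a variational inequality that holds for every point set. For the third, we show that slow variations can be removed at negligible cost, by a matching argument followed by two flows. The contributions are as follows.

- **An exact role for quadrature.** On a spherical design of sufficient degree, the squared quadrature error adds to $\sigma^2/N$ with asymptotic coefficient one.
- **Optimal sampling.** Minimizing the prediction error over all point sets is asymptotically equivalent to minimizing the equal-weight quadrature error.
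- **Nearly optimal designs.** Spherical designs of degree at least $c_\epsilon N^{1/d}$ come within a factor $1+\epsilon$ of the least quadrature error.

Section 2 defines the two optimization problems. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs.

## 2. Weighted Spectral Filters and Quadrature Errors

### 2.1. Kernels on the sphere

Let $d\ge2$, and let $\omega$ be the uniform probability measure on $\mathbb S^d$. The spherical harmonics of degree $k$ form a space of dimension $Z(d,k)$, on which $-\Delta$ equals $\ell_k=k(k+d-1)$. Let $\Pi_t$ denote the spherical polynomials of degree at most $t$, and $P_k$ the Gegenbauer polynomial normalized by $P_k(1)=1$.

For a finite signed measure $\nu$, write $\|\nu\|$ for its total variation and
$$\nu_k(x)=Z(d,k)\int P_k(x\cdot y)\,d\nu(y)$$
for its component of degree $k$. A function $f$ is identified with the measure $f\omega$. Throughout,
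$$\phi=\sum_{k\ge0}\hat\phi_kZ(d,k)P_k,\qquad \hat\phi_k>0,\qquad k^{2\gamma}\hat\phi_k\to c_\phi\in(0,\infty),\qquad \gamma>d/2.\tag{2.1}$$
The Matérn coefficients $\hat\phi_k=(a^2+\ell_k)^{-\gamma}$, $a>0$, are an example. The native space $\mathcal N_\phi$ has norm $\|f\|_\phi^2=\sum_k\|f_k\|_2^2/\hat\phi_k$ and reproducing kernel $\phi_x(y)=\phi(x\cdot y)$.

Constants $c,C$ depend only on $d$, $\phi$ and any subscripts. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2. Prediction error of WSF

Let $\Lambda=\{x_1,\dots,x_N\}$, with repetitions allowed, and let $\mu=N^{-1}\sum_i\delta_{x_i}$ be its empirical measure. We observe $y_i=f^*(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent with mean zero and variance $\sigma^2>0$. Put
$$\lambda=\sigma^2/N,\qquad K=\lambda^{-1/(2\gamma)},\qquad h=N^{-1/d}.$$
We always assume $\lambda\le1$.

Let $\Phi=(\phi(x_i\cdot x_j))_{i,j}$. For a positive diagonal matrix $W$ and a filter $g$, the WSF estimator [1] is
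$$f_{W,g}=\sum_ia_i\phi_{x_i},\qquad \mathbf a=W^{1/2}g(W^{1/2}\Phi W^{1/2})W^{1/2}\mathbf y.$$
We assess $\Lambda$ by the worst-case error at a query point, averaged over the query point:
$$\mathcal R(\Lambda)=\inf_{W,g}\int\sup_{\|f^*\|_\phi\le1}\mathbb E|f_{W,g}(x)-f^*(x)|^2\,d\omega(x).$$
This is also the integrated mean squared error for a Gaussian process with covariance $\phi$, the usual criterion for choosing sites [2].

On $\mathcal N_\phi$, define $L=\int\phi_x\otimes\phi_x\,d\omega$ and $L_\Lambda=\int\phi_x\otimes\phi_x\,d\mu$. The following lemma is classical.

**Lemma 2.1.** *The infimum is attained by $W=I/N$ and $g(u)=1/(u+\lambda)$, and*
$$\mathcal R(\Lambda)=\lambda\operatorname{tr}\big[L(L_\Lambda+\lambda I)^{-1}\big]=\lambda\int\sup_{f\in\mathcal N_\phi}\Big\{2f(x)-\int f^2d\mu-\lambda\|f\|_\phi^2\Big\}d\omega(x).\tag{2.2}$$

*Proof.* A linear prediction $\sum_ic_iy_i$ of $f^*(x)$ has worst-case error $\|\phi_x-\sum_ic_i\phi_{x_i}\|_\phi^2+\sigma^2\sum_ic_i^2$. The minimizer is $\mathbf c=(\Phi+\sigma^2I)^{-1}(\phi_x(x_i))_i$, which is the stated WSF. The minimum is $\lambda\langle(L_\Lambda+\lambda I)^{-1}\phi_x,\phi_x\rangle_\phi$. Both formulas follow by integration. ∎

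Replacing $L_\Lambda$ by $L$ gives the error of ideal continuous sampling:
$$F(\lambda)=\lambda\sum_kZ(d,k)b_k,\qquad F'(\lambda)=\sum_kZ(d,k)b_k^2,\qquad b_k=\frac{\hat\phi_k}{\hat\phi_k+\lambda}.$$
Splitting the sums at $k=K$ shows that $F(\lambda)/\lambda\asymp F'(\lambda)\asymp K^d$. We define the *excess* $\mathcal E(\Lambda)$ by
$$\mathcal R(\Lambda)=F(\lambda)+F'(\lambda)\,\mathcal E(\Lambda).$$
It is nonnegative by Lemma 4.3 below.

### 2.3. Quadrature error

For a signed measure $\nu$ of total mass one, put
$$e(\nu)^2=\sup_{\|f\|_\phi\le1}\Big|\int f\,d\nu-\int f\,d\omega\Big|^2=\sum_{k\ge1}\hat\phi_k\|\nu_k\|_2^2.$$
Write $e(\Lambda)=e(\mu)$ and $e_N=\min_{|\Lambda|=N}e(\Lambda)$. It is known [3, 4] that
$$e_N\asymp N^{-\gamma/d}=h^\gamma.\tag{2.3}$$
The set $\Lambda$ is a *spherical $t$-design* if $\mu_k=0$ for $1\le k\le t$. For such a set, the weights in Lemma 2.1 are quadrature weights as required in [1].

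## 3. Theoretical Verifications

### 3.1. Second-order error analysis

We first identify the excess of a spherical design.

**Theorem 3.1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that every spherical $t$-design with $t\ge C_\epsilon K$ satisfies*
$$(1-\epsilon)\,e(\Lambda)^2\le\mathcal E(\Lambda)\le(1+\epsilon)\,e(\Lambda)^2.$$

Among such designs, the quadrature error therefore ranks the prediction error, whatever the noise level. To compare designs with all other sets, let $N\to\infty$ and allow $\sigma$ to depend on $N$, subject to
$$\lambda\le1,\qquad \lambda N^{2\gamma/d}\to\infty.\tag{3.1}$$
Every fixed $\sigma$ satisfies (3.1) for large $N$. The second condition says exactly that $F'(\lambda)e_N^2=o(F(\lambda))$.

**Definition 3.2.** A sequence $(\Lambda_N)$ with $|\Lambda_N|=N$ is *optimal for prediction* if $\mathcal E(\Lambda_N)/\min_{|\Lambda|=N}\mathcal E(\Lambda)\to1$. It is *optimal for quadrature* if $e(\Lambda_N)/e_N\to1$. Two sequences are *equivalent* if one is obtained from the other by relocating $o(N)$ points and applying diffeomorphisms of $\mathbb S^d$ whose bi-Lipschitz constants tend to one.

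**Theorem 3.3.** *Assume (3.1).*

1. *We have $\min_{|\Lambda|=N}\mathcal E(\Lambda)=(1+o(1))e_N^2$. Equivalently,*
$$\min_{|\Lambda|=N}\mathcal R(\Lambda)=F\Big(\frac{\sigma^2}N+(1+o(1))\,e_N^2\Big).$$
2. *A sequence that is optimal in either sense is equivalent to a sequence of spherical $t_N$-designs, with $t_N/K\to\infty$, that is optimal in both senses.*
3. *If moreover $\lambda^{1+d/(2\gamma)}N^{2\gamma/d}\to\infty$, then every sequence that is optimal for quadrature is itself optimal for prediction.*

The quantity $\sigma^2/N+e(\Lambda)^2$ is the worst-case mean squared error of the sample mean as an estimate of $\int f^*d\omega$. By part 1, the best accuracy of this single average determines the best accuracy for the whole function, up to and including the second-order term. For fixed $\sigma$, the hypothesis of part 3 reads $2\gamma/d>(1+\sqrt5)/2$.

The main step is the following geometric result. It turns any point set that can be corrected to a good quadrature rule by a small signed measure into an equally good design.

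**Theorem 3.4.** *For every $\epsilon\in(0,1)$ and $A\ge1$ there are $\delta,c_*>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\nu$ be a signed measure of mass one such that*
$$\|\mu-\nu\|\le\delta,\qquad e(\nu)^2\le Ah^{2\gamma}.$$
*By relocating at most $\epsilon N$ points of $\Lambda$ and applying a $(1+\epsilon)$-bi-Lipschitz diffeomorphism, one obtains a spherical $t$-design $\Lambda'$ with*
$$t\ge c_*N^{1/d},\qquad e(\Lambda')^2\le e(\nu)^2+\epsilon h^{2\gamma}.$$

In particular, take $\nu=\mu$ with $e(\mu)=e_N$. Then designs of degree proportional to $N^{1/d}$ approach $e_N$ within any prescribed factor greater than one.

The kernel $\phi^\circ(x\cdot y)=2-|x-y|$ satisfies (2.1) with $\gamma=(d+1)/2$; see [4]. This gives a concrete form of Theorem 3.3.

**Corollary 3.5.** *Assume (3.1) and $\gamma=(d+1)/2$. Then*
$$\min_{|\Lambda|=N}\mathcal E(\Lambda)=(1+o(1))\frac{c_\phi}{c_{\phi^\circ}}\Big(\iint|x-y|\,d\omega\,d\omega-\max_{|\Lambda|=N}\frac1{N^2}\sum_{i,j}|x_i-x_j|\Big).$$

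The maximization is Fejes Tóth's problem [5]. By Stolarsky's identity [6], the bracket is a constant multiple of the least squared $L^2$ cap discrepancy.

Finally we return to the comparison with random points.

**Corollary 3.6.** *Assume (3.1). For independent uniform points and large $N$,*
$$\mathbb E\,\mathcal E(\Lambda)\ge c\,\frac{F(\lambda)}N\asymp\big(\lambda N^{2\gamma/d}\big)^{1-d/(2\gamma)}\min_{|\Lambda'|=N}\mathcal E(\Lambda').$$

To interpret this, fix $\sigma$ and define $N_{\rm eff}$ by equating the expected error to $F(\sigma^2/N_{\rm eff})$. Optimal sets lose $N-N_{\rm eff}=(1+o(1))N^2e_N^2/\sigma^2$ observations, a number that tends to zero when $\gamma>d$. Random sets lose at least a constant multiple of $N^{d/(2\gamma)}$.

### 3.2. Related work

The closest work on WSF is [1] and its sequel [7], which expresses operator differences as quadrature errors for products of functions. Cloninger, Le Gia and Mhaskar [8] bound the spectral error of a kernel discretized by quadrature. These papers establish rates. Our criterion takes the worst case at each query point, whereas [1, 7] bound norms of the error for each target.

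For Gaussian process regression with random sites, the lower bound $F(\lambda)$ is due to Opper and Vivarelli [9], and Le Gratiet and Garnier [10] analyze this leading term. Sollich's approximation [11] predicts the correction $F(\lambda)/N$, so the order in Corollary 3.6 is the expected one. Pronzato and Zhigljavsky [12] advocate minimizing quadrature error to construct space-filling designs. Theorem 3.3 shows that, for noisy data on spheres, this criterion solves the prediction problem with the sharp second-order constant. I know of no earlier determination of that term. The trace identity in Lemma 4.2 is a variant of the squared-kernel discrepancy of [13].

Bondarenko, Radchenko and Viazovska [3] proved that $t$-designs with $N\asymp t^d$ exist, by moving points chosen from an equal-area partition. Such designs have $e(\Lambda)\le Ce_N$ [4], and recent work on nested QMC designs [14] also concerns this order. Theorem 3.4 provides designs with $1+\epsilon$ in place of $C$. We do not evaluate $e_N$ beyond (2.3).

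The proof of Theorem 3.4 borrows three further ideas. Removing large-scale fluctuations at small cost in energy is the screening principle for Coulomb and Riesz energies [15]. The use of Hall's theorem follows [16, 17]. Transport along the heat flow is used as in [18].

## 4. Proofs

Write $\eta=\mu-\omega$, $F=F(\lambda)$ and $F'=F'(\lambda)$.

### 4.1. Operator representation and a lower bound for every point set

Let
$$G=\sum_kb_kZ(d,k)P_k,\qquad H=\sum_kb_k^2Z(d,k)P_k,\qquad G_x(y)=G(x\cdot y).$$
Then $G(1)=F/\lambda$, $H(1)=F'$ and $\int G_x(y)G_x(y')\,d\omega(x)=H(y\cdot y')$.

Products of positive definite kernels are positive definite. Hence $P_kP_j=\sum_n\pi(n|k,j)P_n$, where $\pi(\cdot|k,j)$ is a probability distribution supported on $|n-k|\le j$. For a nonnegative sequence $a$, define the average
$$(\mathcal Ma)_k=\frac1{F'}\sum_jZ(d,j)b_j^2\sum_n\pi(n|k,j)a_n.$$
Since $\pi(n|k,j)=Z(d,n)\int (P_kP_jP_n)(x\cdot y)\,d\omega(y)$, comparison of coefficients gives
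$$H\sum_na_nZ(d,n)P_n=F'\sum_k(\mathcal Ma)_kZ(d,k)P_k\tag{4.1}$$
whenever $\sum_na_nZ(d,n)<\infty$.

**Lemma 4.1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that*
$$(\mathcal M\hat\phi^{-1})_k\le\frac{1+\epsilon}{\hat\phi_k}+\frac{C_\epsilon}\lambda\quad(k\ge0),\qquad \lambda(\mathcal Mb)_k\le(1+\epsilon)\hat\phi_k\quad(k\ge C_\epsilon K).$$
*Moreover, $\lambda(\mathcal Mb)_k\le C\hat\phi_k$ for all $k$.*

*Proof.* By (2.1), $\hat\phi_n^{-1}\le(1+\epsilon)\hat\phi_k^{-1}+C_\epsilon\hat\phi_j^{-1}$ whenever $n\le k+j$. Also
$$F'+\lambda\sum_jZ(d,j)b_j^2/\hat\phi_j=F/\lambda\le CF'.\tag{4.2}$$
Averaging gives the first bound.

For the second, use $\lambda b_n\le\min\{\lambda,\hat\phi_n\}$ and split the average at $j=\theta k$, with $0<\theta<1$. If $\theta k\ge1$, then
$$\lambda(\mathcal Mb)_k\le\sup_{n\ge(1-\theta)k}\hat\phi_n+\frac\lambda{F'}\sum_{j>\theta k}Z(d,j)b_j^2\le\sup_{n\ge(1-\theta)k}\hat\phi_n+C_\theta(K/k)^{2\gamma-d}\hat\phi_k.$$
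Choose $\theta$ small and then $k/K$ large. For the remaining $k\le CK$, we have $\lambda(\mathcal Mb)_k\le\lambda\le C\hat\phi_k$. ∎

Put $E=(L+\lambda I)^{-1/2}(L_\Lambda-L)(L+\lambda I)^{-1/2}$. Its norm is
$$\|E\|=\sup\Big\{\Big|\int f^2d\eta\Big|:\ \|f\|_2^2+\lambda\|f\|_\phi^2\le1\Big\}.\tag{4.3}$$

**Lemma 4.2.** *If $\|E\|<1$, then*
$$\mathcal E(\Lambda)\le\frac1{1-\|E\|}\sum_{k\ge1}\lambda(\mathcal Mb)_k\|\mu_k\|_2^2.$$

*Proof.* Let $B=L(L+\lambda I)^{-1}$. By (2.2),
$$\mathcal R(\Lambda)=\lambda\operatorname{tr}[B(I+E)^{-1}]=F-\lambda\operatorname{tr}[BE]+\lambda\operatorname{tr}[BE(I+E)^{-1}E].$$
With $a_x=(L+\lambda I)^{-1/2}\phi_x$, we have
$$E=\int a_x\otimes a_x\,d\eta,\qquad\langle a_x,a_y\rangle_\phi=G(x\cdot y),\qquad\langle Ba_x,a_y\rangle_\phi=H(x\cdot y).$$
Thus $\operatorname{tr}[BE]=H(1)\int d\eta=0$ and $\operatorname{tr}[BE^2]=\iint GH\,d\eta\,d\eta$. Now use (4.1) and $(I+E)^{-1}\preceq(1-\|E\|)^{-1}I$. ∎

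The lower bound needs no assumption on $E$.

**Lemma 4.3.** *For every $\epsilon>0$, every $\Lambda$ and every $u\in\mathcal N_\phi$ with $\int u\,d\omega=0$,*
$$\mathcal E(\Lambda)\ge2\int u\,d\mu-(1+\epsilon)\|u\|_\phi^2-\frac1\lambda\int u^2\,d(\mu+C_\epsilon\omega).\tag{4.4}$$
*Consequently there is a signed measure $\nu$ of mass one with*
$$e(\nu)^2\le(1+\epsilon)\mathcal E(\Lambda),\qquad\|\mu-\nu\|^2\le4(1+C_\epsilon)\mathcal E(\Lambda)/\lambda.\tag{4.5}$$

*Proof.* Set $v=1-u/\lambda$ and take $f=G_xv$ in (2.2). This is admissible because $\mathcal N_\phi$ is an algebra. Integration in $x$ gives
$$\int G_x(x)v(x)\,d\omega(x)=\frac F\lambda,\qquad\iint G_x^2v^2\,d\mu\,d\omega(x)=F'\int v^2d\mu.$$
Applying (4.1) term by term, we also obtain
$$\int\|G_xv\|_\phi^2\,d\omega(x)=\sum_n\frac{Z(d,n)}{\hat\phi_n}\iint(HP_n)(y\cdot y')v(y)v(y')\,d\omega\,d\omega=F'\sum_k(\mathcal M\hat\phi^{-1})_k\|v_k\|_2^2.$$
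By the identity in (4.2), the terms that do not contain $u$ contribute exactly $F$. Hence
$$\mathcal R(\Lambda)\ge F+F'\Big\{2\int u\,d\mu-\frac1\lambda\int u^2d\mu-\sum_{k\ge1}(\mathcal M\hat\phi^{-1})_k\|u_k\|_2^2\Big\}.$$
Lemma 4.1 gives (4.4).

Let $\varrho=\mu+C_\epsilon\omega$, and let $u$ maximize the right side of (4.4). The maximum equals
$$(1+\epsilon)\|u\|_\phi^2+\lambda^{-1}\int u^2d\varrho,$$
and it is at most $\mathcal E(\Lambda)$. Define
$$\nu=\mu-\lambda^{-1}u\varrho+\lambda^{-1}\Big(\int u\,d\varrho\Big)\omega.$$
The Euler equation says that $\int f\,d\nu=(1+\epsilon)\langle u,f\rangle_\phi$ for all mean-zero $f$. Thus $e(\nu)=(1+\epsilon)\|u\|_\phi$. Finally $\|\mu-\nu\|\le2\lambda^{-1}\int|u|\,d\varrho$, and the Cauchy–Schwarz inequality gives (4.5). ∎

### 4.2. Proof of Theorem 3.1

We use Dai's inequality [19]. If a positive discrete measure $\mu$ satisfies $\int P^2d\mu\le\|P\|_2^2$ on $\Pi_m$, $m\ge1$, then $\int P^2d\mu\le C(n/m)^d\|P\|_2^2$ on $\Pi_n$ for all $n\ge m$.

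A $t$-design satisfies the hypothesis with equality for $m=\lfloor t/2\rfloor$. Splitting $f\perp\Pi_m$ into dyadic frequency blocks gives
$$\|f\|_2+\|f\|_{L^2(\mu)}\le C\sum_{j\ge0}2^{jd/2}(2^jt)^{-\gamma}\|f\|_\phi\le Ct^{-\gamma}\|f\|_\phi.\tag{4.6}$$
For general $f$, subtracting the projection onto $\Pi_m$ shows that $\big|\|f\|_{L^2(\mu)}-\|f\|_2\big|\le Ct^{-\gamma}\|f\|_\phi$. By (4.3), $\|E\|\le C(K/t)^\gamma$. Lemmas 4.1 and 4.2 give the upper bound.

For the lower bound, take $u=\sum_{k>t}\hat\phi_k\mu_k$. Then $\int u\,d\mu=\|u\|_\phi^2=e(\Lambda)^2$. By (4.4) and (4.6),
$$\mathcal E(\Lambda)\ge\big(1-\epsilon-C_\epsilon(K/t)^{2\gamma}\big)e(\Lambda)^2.$$
Adjusting $\epsilon$ completes the proof. ∎

### 4.3. Proof of Theorem 3.4

Let $X_a$ run through the rotation fields $x^{(i)}\partial_j-x^{(j)}\partial_i$, $i<j$. They are skew-adjoint and preserve each space of spherical harmonics. They satisfy $\sum_aX_a^2=\Delta$ and $\nabla f=\sum_a(X_af)X_a$. The symbol $X^j$ denotes any product of $j$ of them, so $\|X^jf\|_2\le\|(-\Delta)^{j/2}f\|_2$.

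For $t\ge1$, put $\kappa_t(x,y)=t^d(1+t\operatorname{dist}(x,y))^{-d-1}$. Its integral in either variable is bounded, and $\kappa_t*\kappa_{t'}\le C\kappa_t$ for $t'\ge t$. Let $V_t$ be the smoothly filtered zonal kernel of degree at most $2t$ that reproduces $\Pi_t$, and let $p_s$ be the heat kernel. We use the standard bounds
$$|X^jV_t|\le C_jt^j\kappa_t,\qquad|X^jp_s|\le C_js^{-j/2}\kappa_{1/\sqrt s}\quad(0<s\le1).\tag{4.7}$$
For $j\le1$, see [20, Section 2.6] and [21]. Higher orders follow by composition, since $X_a$ commutes with zonal operators.

For $r\le1$, call a probability measure $\mu$ *$r$-regular* if it can be coupled with $\omega$ so that no mass moves farther than $r$. If $rt\le1$ and $|\nabla\psi|\le\kappa_t(x,\cdot)$ for some $x$, the coupling gives
$$\Big|\int\psi\,d(\mu-\omega)\Big|\le Cr.\tag{4.8}$$
With (4.7), and the spectral gap for $s\ge1$, this yields
$$\|X^j(e^{s\Delta}\mu-1)\|_\infty\le C_jrs^{-(j+1)/2}e^{-s}\quad(s\ge r^2),\qquad\|e^{s\Delta}\mu\|_\infty\le C(r^2/s)^{d/2}\quad(s\le r^2).\tag{4.9}$$
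The last bound uses $\kappa_{1/\sqrt s}\le(r/\sqrt s)^d\kappa_{1/r}$.

Fix an integer $q$ with $2q>\gamma$. For $\beta\in\{\gamma,2q\}$, define
$$\mathcal D_{R,\beta}(\nu)=\sum_{k\ge1}\frac{\|\nu_k\|_2^2}{(1+R^2\ell_k)^\beta},\qquad\mathcal B_r(\nu)=\sum_{k\ge1}\frac{\|\nu_k\|_2^2}{r^2\ell_k+(r^2\ell_k)^{2q}}.$$
Note that $\mathcal D_{R,2q}\le\mathcal B_r$ for $R\ge r$.

The first lemma removes holes and clusters.

**Lemma 4.4.** *Let $h\le r\le c$. Let $\nu$ be a signed measure of mass one, and put $\vartheta=\mathcal B_r(\nu)+\|\mu-\nu\|$. Relocating at most $C\vartheta N$ points gives a $C_0r$-regular empirical measure $\tilde\mu$ with*
$$\mathcal D_{R,\beta}(\tilde\mu)\le\mathcal D_{R,\beta}(\nu)+C\vartheta\qquad(R\ge r,\ \beta\in\{\gamma,2q\}).$$

*Proof.* For a closed set $U$, let $U^s$ be its closed $s$-neighbourhood, and put $m=\omega(U^{3r}\setminus U^r)$. Take $y\in U^{3r}\setminus U^r$. On a shortest path from $y$ to $U$, consider the point at distance $r/2$ from $U$. The open ball of radius $r/2$ about it lies in $(U^r\setminus U)\cap B(y,3r)$. Integrating over $y$ gives $\omega(U^r\setminus U)\ge cm$.

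Mollify the indicator of $U^{2r}$ at radius $r$. The resulting function $\chi$ satisfies $1_{U^r}\le\chi\le1_{U^{3r}}$ and
$$r^2\|\nabla\chi\|_2^2+r^{4q}\|\Delta^q\chi\|_2^2\le Cm.$$
Therefore
$$\mu(U^{3r})\ge\int\chi\,d\nu-\|\mu-\nu\|\ge\omega(U)+cm-C\sqrt{m\mathcal B_r(\nu)}-\|\mu-\nu\|\ge\omega(U)-C\vartheta.$$

Partition $\mathbb S^d$ into $N$ closed cells of measure $1/N$ and diameter at most $Ch$, overlapping only in null sets [22]. Join a cell to every point within distance $3r$ of it. By the last inequality and the deficiency form of Hall's theorem, some matching covers all but $C\vartheta N$ cells. Move one unmatched point into each unmatched cell. The new measure $\tilde\mu$ is $C_0r$-regular, and $\|\tilde\mu-\nu\|\le C\vartheta$.

Since $\beta>d/2$, (4.9) shows that
$$w=(1-R^2\Delta)^{-\beta}(\tilde\mu-\omega)=\frac1{\Gamma(\beta)}\int_0^\infty s^{\beta-1}e^{-s}\big(e^{sR^2\Delta}\tilde\mu-1\big)\,ds$$
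satisfies $\|w\|_\infty\le C$. By convexity,
$$\mathcal D_{R,\beta}(\nu)\ge\mathcal D_{R,\beta}(\tilde\mu)+2\int w\,d(\nu-\tilde\mu)\ge\mathcal D_{R,\beta}(\tilde\mu)-C\vartheta.\qquad∎$$

The second lemma shows that a flow with small distortion hardly changes $\mathcal D_{R,\gamma}$. We write $T_\#$ for the push-forward of a measure.

**Lemma 4.5.** *Let $t\ge1$ and $0<\theta\le1$. Let $v_s=\sum_av_{s,a}X_a$ be smooth vector fields on a finite or infinite time interval, with*
$$\int\|X^jv_{s,a}\|_\infty\,ds\le C_j\theta\,t^{\max\{j-1,0\}}\qquad(j\ge0).$$
*The final flow map $T$ is an $e^{C\theta}$-bi-Lipschitz diffeomorphism, and $\|X^jT\|_\infty\le C_j't^{j-1}$ for $j\ge1$. For $R\ge1/t$ and every signed measure $\zeta$ of mass zero,*
$$\mathcal D_{R,\gamma}(T_\#\zeta)\le e^{C\theta(Rt)^{2q}}\mathcal D_{R,\gamma}(\zeta).$$

*Proof.* The assertions on $T$ follow by differentiating the flow equation and applying Gronwall's inequality inductively.

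Let $J=(1-R^2\Delta)^q$, and let $f_s$ solve $\partial_sf_s+\sum_av_{s,a}X_af_s=0$. Then
$$\langle Jf_s,J(v_{s,a}X_af_s)\rangle=-\tfrac12\int(X_av_{s,a})(Jf_s)^2d\omega+\langle Jf_s,[J,v_{s,a}]X_af_s\rangle.$$
By the Leibniz rule, $[J,v_{s,a}]X_af_s$ is a sum of terms $R^{j+i}(X^jv_{s,a})(X^{i+1}f_s)$ with $j\ge1$ and $j+i\le2q$. Since $R^{i+1}\|X^{i+1}f_s\|_2\le\|Jf_s\|_2$, we get
$$\Big|\frac d{ds}\log\|Jf_s\|_2\Big|\le C\sum_{j=1}^{2q}R^{j-1}\max_a\|X^jv_{s,a}\|_\infty.$$
The same bound holds with $I$ in place of $J$. Thus $f\mapsto f\circ T$ has norm at most $e^{C\theta(Rt)^{2q}}$ for both $\|f\|_2$ and $\|Jf\|_2$. Complex interpolation gives the same bound for $\|(1-R^2\Delta)^{\gamma/2}f\|_2$. Duality finishes the proof. ∎

The third lemma deforms a regular set into an exact design.

**Lemma 4.6.** *Let the empirical measure $\mu$ of $\Lambda$ be $r$-regular. Let $t\ge1$ be an integer with $\theta:=rt\le c$. There is an $e^{C\theta}$-bi-Lipschitz diffeomorphism $\Theta$ such that $\Theta(\Lambda)$ is a $t$-design and, for $R\ge1/t$,*
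$$\mathcal D_{R,\gamma}(\Theta_\#\mu)^{1/2}\le e^{C\theta(Rt)^{2q}}\mathcal D_{R,\gamma}(\mu)^{1/2}+C\,\mathcal D_{1/t,2q}(\mu)^{1/2}.$$

*Proof.* *Step 1: flattening the smoothed density.* Put $\tau=t^{-2}$ and $\rho_s=e^{s\Delta}\mu$. By (4.9), $|\rho_s-1|\le1/2$ for $s\ge\tau$. The field $v_s=-\nabla\log\rho_s$ has coefficients $v_{s,a}=-X_a\log\rho_s$, which satisfy
$$\|X^jv_{s,a}\|_\infty\le C_jrs^{-1-j/2}e^{-s}.$$
The integral of this bound over $[\tau,\infty)$ is at most $C_jrt^j$ for $j\ge1$. For $j=0$ it is at most $Cr(1+\log t)\le C\theta$. So Lemma 4.5 applies. Since $\partial_s\rho_s+\operatorname{div}(\rho_sv_s)=0$ and $\rho_s\to1$, the final map $T$ satisfies $T_\#(\rho_\tau\omega)=\omega$.

*Step 2: writing the remaining error as a divergence.* We have
$$X_a(P\circ T)=\sum_bc_{ab}\,(X_bP)\circ T,\qquad c_{ab}=\langle X_b\circ T,X_aT\rangle,$$
where the inner product is that of $\mathbb R^{d+1}$. Lemma 4.5 gives $\|X^jc_{ab}\|_\infty\le C_jt^j$. Define
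$$\psi_{b,x}=-\sum_a\int_0^\tau e^{s\Delta}X_a\big[c_{ab}V_t(x,T\cdot)\big]ds,\qquad\xi_b(x)=\int\psi_{b,x}\,d\eta.$$
Then $\xi_b\in\Pi_{2t}$. For $P\in\Pi_t$, the kernel $V_t$ reproduces $X_bP$. Using $I-e^{\tau\Delta}=-\sum_a\int_0^\tau e^{s\Delta}X_a^2\,ds$, we obtain
$$\int P\,d(T_\#\mu-\omega)=\int(I-e^{\tau\Delta})(P\circ T)\,d\eta=\sum_b\int\xi_b\,X_bP\,d\omega.\tag{4.10}$$

By (4.7), $|X^j\psi_{b,x}|\le C_jt^{j-1}\kappa_t(T^{-1}x,\cdot)$. It follows that
$$\|\xi_b\|_\infty\le Cr,\qquad\|\xi_b\|_2\le Ct^{-1}\mathcal D_{1/t,2q}(\mu)^{1/2}.\tag{4.11}$$
The first bound is (4.8). For the second, put $J=(1-t^{-2}\Delta)^q$, write $\xi_b(x)=\int(J\psi_{b,x})(J^{-1}\eta)\,d\omega$, and apply Schur's test.

*Step 3: removing the divergence.* Consider configurations $\mathbf z=(z_1,\dots,z_N)$ with $\operatorname{dist}(z_i,Tx_i)<\sqrt\theta/t$. Let $\mu^{\mathbf z}$ be their empirical measures. On $\Pi_{2t}$, define
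$$Q_{\mathbf z}w=\int V_t(\cdot,y)w(y)\,d(\mu^{\mathbf z}-\omega)(y).$$
The measure $\mu^{\mathbf z}$ can be coupled with $T_\#\omega$ within distance $C\sqrt\theta/t$, and $T_\#\omega$ has density $1+O(\theta)$. By (4.7),
$$\Big|\int V_t(x,y)V_{2t}(y,x')\,d(\mu^{\mathbf z}-\omega)(y)\Big|\le C\sqrt\theta\,\kappa_t(x,x').$$
The integral on the left is a kernel for $Q_{\mathbf z}$. Hence, for small $c$, $Q_{\mathbf z}$ has norm at most $1/2$ in both $L^2$ and $L^\infty$.

Set $w_b=-(I+Q_{\mathbf z})^{-1}\xi_b$ and solve
$$\dot z_i=\sum_bw_b(z_i)X_b(z_i),\qquad z_i(0)=Tx_i.$$
The right side is smooth in $\mathbf z$. By (4.11), each speed is at most $C\theta/t<\sqrt\theta/t$, so the solution exists on $[0,1]$. For $P\in\Pi_t$,
$$\frac d{ds}\int P\,d\mu^{\mathbf z}=\sum_b\int(w_b+Q_{\mathbf z}w_b)X_bP\,d\omega=-\sum_b\int\xi_bX_bP\,d\omega.$$
By (4.10), $\mathbf z(1)$ is a $t$-design.

*Step 4: the error bound.* Let $S$ be the time-one flow map of the fields $\sum_bw_bX_b$ along this solution. Bernstein's inequality gives $\|X^jw_b\|_\infty\le C_jrt^j$, so Lemma 4.5 applies to $S$. The logarithm of the Jacobian of $S$ is the integral of $\sum_bX_bw_b$ along trajectories, and it is uniformly $O(\theta)$. Hence, by (4.11),
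$$\|S_\#\omega-\omega\|_2\le C\int_0^1\sum_b\|X_bw_b\|_2\,ds\le C\,\mathcal D_{1/t,2q}(\mu)^{1/2}.$$
For $\Theta=S\circ T$, we have
$$\Theta_\#\mu-\omega=\Theta_\#(\mu-\rho_\tau\omega)+(S_\#\omega-\omega).$$
Also $\mathcal D_{R,\gamma}(\mu-\rho_\tau\omega)\le\mathcal D_{R,\gamma}(\mu)$, because $0\le1-e^{-\tau\ell_k}\le1$. Lemma 4.5 and the triangle inequality give the claim. ∎

*Proof of Theorem 3.4.* We choose, in this order, $M\ge1$ large, $\theta>0$ small and an integer $n$ large, depending on $\epsilon$ and $A$. Put $\delta=2^{-2\gamma n}/n$. Below, $o(1)$ refers to $N\to\infty$ with these parameters fixed.

Since $1<\gamma<2q$,
$$\sup_{u>0}\sum_{j\in\mathbb Z}\frac{(4^ju)^\gamma}{4^ju+(4^ju)^{2q}}<\infty.$$
Consequently
$$\sum_{j=0}^{n-1}(2^jh)^{2\gamma}\mathcal B_{2^jh}(\nu)\le Ce(\nu)^2\le CAh^{2\gamma}.$$
For some $r=2^jh$ with $j<n$, the number $\vartheta$ of Lemma 4.4 therefore satisfies
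$$r^{2\gamma}\vartheta\le CAh^{2\gamma}/n.\tag{4.12}$$

Apply Lemma 4.4 at this scale. It relocates at most $CAN/n$ points. Then apply Lemma 4.6 to $\tilde\mu$, with $t=\lfloor\theta/(C_0r)\rfloor$ and $R=M/t$. For large $N$ we obtain a $t$-design $\Lambda'$ with $t\ge\theta\,2^{-n}N^{1/d}/C_0$ and $R\le CMr/\theta$. Its empirical measure $\mu'$ satisfies
$$\mathcal D_{R,\gamma}(\mu')^{1/2}\le e^{C\theta M^{2q}}\big(\mathcal D_{R,\gamma}(\nu)^{1/2}+C\sqrt\vartheta\big).$$

As $N\to\infty$, we have $t\to\infty$ and $R\to0$. Hence (2.1) gives
$$c_\phi R^{2\gamma}\mathcal D_{R,\gamma}(\nu)\le(1+o(1))e(\nu)^2.$$
Since $\mu'_k=0$ for $1\le k\le t$, and $R^2\ell_k\ge M^2$ for $k>t$, it also gives
$$e(\Lambda')^2\le(1+o(1))(1+M^{-2})^\gamma c_\phi R^{2\gamma}\mathcal D_{R,\gamma}(\mu').$$
Combining these bounds with (4.12), we find
$$e(\Lambda')\le(1+o(1))(1+M^{-2})^{\gamma/2}e^{C\theta M^{2q}}\Big(e(\nu)+C(M/\theta)^\gamma\sqrt{A/n}\;h^\gamma\Big).$$
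Choosing $M$, $\theta$, $n$ and finally $N_0$ proves every assertion. ∎

### 4.4. Proofs of Theorem 3.3 and the corollaries

*Proof of Theorem 3.3.* Condition (3.1) says that $Kh\to0$. Fix $\epsilon\in(0,1)$.

First let $(\Lambda_N)$ be optimal for quadrature. Theorem 3.4 with $\nu=\mu$ gives designs $\Lambda_N'$ with $t/K\to\infty$. By Theorem 3.1,
$$\mathcal E(\Lambda_N')=(1+o(1))e(\Lambda_N')^2\le(1+o(1))(e_N^2+\epsilon h^{2\gamma}).$$

Next let $(\Lambda_N)$ be optimal for prediction. The last bound and (2.3) give $\mathcal E(\Lambda_N)\le Ch^{2\gamma}$. The measures in (4.5) therefore satisfy
$$e(\nu)^2\le Ch^{2\gamma},\qquad\|\mu-\nu\|\le C_\epsilon(Kh)^\gamma\to0.$$
Theorem 3.4 gives designs $\Lambda_N'$ with $t/K\to\infty$ and
$$e_N^2\le e(\Lambda_N')^2\le(1+\epsilon)\mathcal E(\Lambda_N)+\epsilon h^{2\gamma}.$$

Since $\epsilon$ is arbitrary, (2.3) yields $\min\mathcal E=(1+o(1))e_N^2$. The second form of part 1 follows because $e_N^2=o(\lambda)$ and $(1+s)^{-2}F'(\lambda)\le F'((1+s)\lambda)\le F'(\lambda)$ for $s\ge0$.

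For part 2, let $\epsilon=\epsilon_N\to0$ in either construction. Take the decay so slow that Theorem 3.4 still applies and $t_N/K\to\infty$. The resulting designs are equivalent to $(\Lambda_N)$ and optimal for quadrature. By Theorem 3.1 and part 1, they are also optimal for prediction.

For part 3, let $(\Lambda_N)$ be optimal for quadrature. Any $f$ admissible in (4.3) satisfies $\|f\|_\infty^2\le G(1)\le CK^d$ and $\|f\|_\phi^2\le1/\lambda$. The Sobolev product inequality $\|f^2\|_\phi\le C\|f\|_\infty\|f\|_\phi$ gives
$$\|E\|^2\le Ce(\Lambda_N)^2\lambda^{-1-d/(2\gamma)}\to0.$$
Choose integers $m$ with $m/K\to\infty$ and $mh\to0$, and let $\nu=\mu-\sum_{1\le k\le m}\mu_k\omega$. Then $\|\mu-\nu\|\le C(mh)^\gamma\to0$. Theorem 3.4 implies $e_N^2\le e(\nu)^2+o(h^{2\gamma})$. Hence
$$\sum_{1\le k\le m}\hat\phi_k\|\mu_k\|_2^2=e(\Lambda_N)^2-e(\nu)^2=o(h^{2\gamma}).$$
Split the sum in Lemma 4.2 at $m$ and apply Lemma 4.1. This gives $\mathcal E(\Lambda_N)\le(1+o(1))e_N^2$. ∎

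*Proof of Corollary 3.5.* The bracket is $e_N^2$ for the kernel $\phi^\circ$. On $t$-designs with $t\to\infty$, the ratio of the squared quadrature errors for $\phi$ and $\phi^\circ$ tends to $c_\phi/c_{\phi^\circ}$. Theorem 3.4, applied to each kernel, shows that the ratio of the minima has the same limit. Now apply Theorem 3.3. ∎

*Proof of Corollary 3.6.* Let $m=G(1)-b_0\asymp K^d$, so that $m\le N$ for large $N$. For $s>0$, take $u=(s\lambda/N)\sum_i(G_{x_i}-b_0)$. Independence gives
$$\mathbb E\int u\,d\mu=\frac{s\lambda m}N,\qquad\mathbb E\Big(\|u\|_\phi^2+\frac{\|u\|_2^2}\lambda\Big)=\frac{s^2\lambda m}N,\qquad\frac1\lambda\mathbb E\int u^2d\mu\le\frac{s^2\lambda(m^2+Nm)}{N^2}.$$
By (4.4) with $\epsilon=1$, $\mathbb E\,\mathcal E(\Lambda)\ge(2s-Cs^2)\lambda m/N$. Choose $s$ small and use $\lambda m\asymp F$. The comparison with the minimum follows from Theorem 3.3 and (2.3). ∎
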